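Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Finiteness theorems for definable convex functions without duality gaps under linear constraints

A proper convex lower semicontinuous function on $\mathbb R^n$ is called gap-free if it has stable zero duality gap under every feasible system of linear equations. Equivalently, the corresponding $\varepsilon$-subdifferential formulae hold without closures. We prove that the exposed faces of a gap-free convex set that is semialgebraic, or definable in an o-minimal structure, have only finitely many barrier cones. For definable functions an analogous statement holds at each linear perturbation. These results yield finite characterizations of gap-freeness for definable functions with facially exposed domain and for nice definable sets, among them all spectrahedra. For nice sets the characterization is purely geometric. We also show that a definable function obeying the exact subdifferential formula under all linear equations has a domain with finitely many faces. Examples show that the first result fails without definability and for non-exposed faces.

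**Keywords:** Convex subdifferentials, regularity conditions, stable zero duality gap, o-minimal structures, spectrahedra

**AMS Subject Classification:** 90C46, 49N15, 90C25, 90C22, 03C64

## 1. Introduction

The general formulae for the $\varepsilon$-subdifferential of a sum or a composition of convex functions contain a closure. Boţ and Grad [6] proved that it can be deleted exactly when a certain infimal value function is lower semicontinuous, that is, when there is stable zero duality gap. This equivalence leaves open what a function must look like in order to satisfy the condition automatically. We study this question for the problem

$$(P)\qquad \inf_{x\in M}\{f(x)-\langle c,x\rangle\},$$

where $f:\mathbb R^n\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous and $M$ is an affine set meeting $\operatorname{dom}f$. Its conjugate dual is

$$(D)\qquad \sup_{u\in M^\perp}\{\langle u,x_0\rangle-f^*(c+u)\},$$

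where $x_0\in M$. We call $f$ *gap-free* if the optimal values $v(P)$ and $v(D)$ agree for all such $M$ and all $c\in\mathbb R^n$. A set is gap-free if its indicator function is.

Many theorems exclude duality gaps without an interiority assumption. Besides the classical ones based on polyhedrality or compactness, there are the monotropic duality theorem [18], its extensions [1, 3, 5], and the theorems of Rockafellar [17] and Tseng [21] on faithfully convex and on separable constraints.

Much less is known in the opposite direction. A closed convex cone that never causes a gap is polyhedral, as shown by Shapiro and Nemirovski [20]; this is closely related to Mirkil's theorem on closed projections [12]. Ernst and Volle [8] treat fixed constraints with arbitrary convex objectives. Pataki [14, 15] characterizes stable strong duality for a fixed system over a nice cone, and positive gaps in semidefinite programs with two variables. For sets other than cones polyhedrality is far from necessary, and we know of no earlier structure theorem that replaces it.

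Our main result is that, for semialgebraic and more generally definable data, a finite structure is still forced, but only at infinity. The exposed faces of a gap-free definable set may be curved and uncountable in number, yet they have only finitely many barrier cones. Theorem 3.1 gives the statement for functions, and it uses only problems with a single linear equation. In particular, the finiteness visible in the hypotheses of [17, 21] is necessary for real-valued definable constraint functions (Corollary 3.3).

From this we obtain necessary and sufficient conditions. A definable function with facially exposed domain is gap-free exactly when, for each $c$, a list of relaxations of bounded length reduces the problems on its faces to the compact case (Theorem 3.5). For nice definable sets the condition involves only finitely many cylinders over the set (Theorem 3.6), and for a strictly feasible linear matrix inequality only finitely many compressions of the matrix (Proposition 3.7).

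The last section treats the exact subdifferential formula and sets with continuous symmetries. It also marks the limits of the results. We do not obtain a finite description of all definable gap-free sets: from dimension five on, non-exposed faces can have infinitely many barrier cones.

## 2. Preliminaries

### 2.1. Notions

All spaces are finite dimensional. Throughout, $f$ is proper, convex and lower semicontinuous, and $C$ is nonempty, closed and convex. We use $f^*$, $\partial_\varepsilon f$, $\square$, $\delta_C$, $\sigma_C$ and $N_C^\varepsilon=\partial_\varepsilon\delta_C$ as in [6]. We write $N_C=N^0_C$ and $f_c=f-\langle c,\cdot\rangle$.

For a nonempty set $E$, let $E^\perp$ be the space of vectors $u$ such that $\langle u,\cdot\rangle$ is constant on $E$. The *barrier cone* of $E$ is $b(E)=\operatorname{dom}\sigma_E$. When $E$ is closed and convex, the polar of $b(E)$ is the recession cone of $E$. Convex cones contain $0$ but need not be closed, and $\operatorname{lin}\Gamma=\Gamma\cap(-\Gamma)$.

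A set is *compact modulo* a subspace $L$ if it equals $K+L$ with $K$ nonempty and compact. A sequence *approaches* a set if its distance from that set tends to $0$. It approaches an affine set exactly when every affine function vanishing on the set tends to $0$ along it.

Faces are nonempty and defined as in [16, Section 18]. A face $F$ of a convex set $E$ satisfies $F=E\cap\operatorname{aff}F$. A *supporting hyperplane* $H$ of $E$ meets $E$ and leaves it in one closed half-space. The *exposed faces* are $E$ and the sets $E\cap H$. We call $E$ *facially exposed* if it has no other faces.

We call $C$ *nice* if, for each face $F$, every affine function that is nonnegative on $F$ agrees on $F$ with an affine function that is nonnegative on $C$. For cones this is the notion used in [14]. Spectrahedra are nice, as we check in Proposition 3.7. By [11], so are the affine sections of hyperbolicity cones.

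We fix an o-minimal expansion of the real field [7]. A set is *definable* if it belongs to this structure, and a function is definable if its epigraph is. The reader may replace "definable" by "semialgebraic". A larger choice of structure also admits exponentials, logarithms and real powers.

### 2.2. Results

For an affine set $M$ meeting $\operatorname{dom}f$ one has $v(P)=-(f+\delta_M)^*(c)$ and $v(D)=-(f^*\square\sigma_M)(c)$. Moreover, $(f+\delta_M)^*$ is the lower semicontinuous hull of $f^*\square\sigma_M$. The first lemma is a special case of [6, Lemma 2.1 and Corollary 3.9].

**LEMMA 2.1** *The regularity condition*

$$(LSC_M)\qquad f^*\square\sigma_M\ \text{is lower semicontinuous}$$

*is equivalent to $v(P)=v(D)$ for all $c$. It is also equivalent to*

$$\partial_\varepsilon(f+\delta_M)(x)=\bigcap_{\eta>0}\big(\partial_{\varepsilon+\eta}f(x)+M^\perp\big)\qquad\forall \varepsilon\ge0\ \ \forall x\in M.$$

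Condition $(LSC_M)$ implies the weaker condition

$$(DF_M)\qquad \operatorname{dom}(f+\delta_M)^*=\operatorname{dom}f^*+M^\perp,$$

which says that $(D)$ is feasible whenever $v(P)$ is finite. The next lemma collects standard facts (see [22, Section 2.6] and [16, Theorems 31.1 and 11.2]).

**LEMMA 2.2**

(i) *If $v(P)$ is finite, then $v(P)=v(D)$ if and only if $\liminf f_c(x_k)\ge v(P)$ for every sequence $(x_k)$ approaching $M$.*

(ii) *If $M$ meets $\operatorname{ri}\operatorname{dom}f$, then $v(P)=v(D)$, and $(D)$ has a solution when this value is finite.*

(iii) *If $E$ is nonempty and convex and $M\cap\operatorname{ri}E=\emptyset$, then some affine function vanishes on $M$ and is positive on $\operatorname{ri}E$.*

From o-minimal geometry we need only the following (see [7, Chapters 1, 3, 6 and 7]).

**LEMMA 2.3**

(i) *Sets given by first order formulae in definable data are definable. A definable multifunction with nonempty values has a definable selection.*

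(ii) *A definable map on an open interval is of class $C^1$ outside a finite set.*

(iii) *An infinite definable set contains the image of an injective definable map on an open interval.*

(iv) *A definable family of equivalence relations admits a definable family of sets of representatives. If all these sets are finite, their cardinalities are bounded.*

The following is the usual compactness argument.

**LEMMA 2.4** *Let $E$ be closed and convex, $M$ affine and $L$ a subspace with $E+L=E$. Assume that $E\cap M$ is compact modulo $L$ and that $(x_k)\subseteq E$ approaches $M$. Then the orthogonal projections of the $x_k$ onto $L^\perp$ are bounded, and their cluster points lie in $E\cap M$. In particular, $(x_k)$ approaches $E\cap M$.*

*Proof* Since $M$ contains a translate of $L$, we may assume $x_k\in L^\perp$. If the sequence were unbounded, normalization would give a unit vector in $L^\perp$ that is a recession direction of both $E$ and $M$. It would be a recession direction of $E\cap M$, hence would lie in $L$, which is impossible. The rest follows because $E$ and $M$ are closed. ■

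The last lemma is the estimate underlying the Finsler description of Thompson's part metric (cf. [13]). We prove it because our cones are not closed.

**LEMMA 2.5** *Let $\Gamma$ be a convex cone, $T>0$, and $a$ a $C^1$ curve on an interval $I$ with $Ta(t)\pm a'(t)\in\Gamma$ for all $t\in I$. Then*

$$e^{T|t-s|}a(t)-a(s)\in\Gamma\qquad\forall s,t\in I, \tag{1}$$

*and $\Gamma+\mathbb Ra(t)$ does not depend on $t$.*

*Proof* The mean value of a continuous curve on a compact interval lies in the convex hull of its range. Indeed, proper separation would otherwise produce a continuous nonnegative function that is not identically zero and has integral zero. Hence the integrals over $[s,t]$ of

$$(e^{T\tau}a)'=e^{T\tau}(Ta+a')\qquad\text{and}\qquad(-e^{-T\tau}a)'=e^{-T\tau}(Ta-a')$$

belong to $\Gamma$. This gives (1) for both orders of $s$ and $t$.

By (1), $-a(s)\in\Gamma+\mathbb Ra(t)$. Adding the two inclusions in the hypothesis gives $a(s)\in\Gamma$. Thus $\Gamma+\mathbb Ra(s)\subseteq\Gamma+\mathbb Ra(t)$, and the roles of $s$ and $t$ can be exchanged. ■

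## 3. Finite characterizations of the lower semicontinuous type regularity condition

For an affine set $M$ meeting $\operatorname{dom}f$ and $c\in\operatorname{dom}(f+\delta_M)^*$, put

$$\Gamma(M,c)=\mathbb R_+\big(\operatorname{dom}(f+\delta_M)^*-c\big).$$

This is the cone of directions in which $c$ can be moved while $v(P)$ stays finite. It depends on $M$ only through $M\cap\operatorname{dom}f$.

**THEOREM 3.1** *Let $f$ be definable and satisfy $(DF_H)$ for every supporting hyperplane $H$ of $\operatorname{dom}f$. Then there is an integer $N$ with the following property. For each $c\in\mathbb R^n$, the cones $\Gamma(H,c)$ take at most $N$ values as $H$ ranges over the supporting hyperplanes on which $f_c$ is bounded below.*

*Proof* Put $Q=\operatorname{dom}f^*$. Consider the vectors $a\ne0$ for which $\langle a,\cdot\rangle$ attains its supremum $s(a)$ on $\operatorname{dom}f$. Let $H_a=\{x:\langle a,x\rangle=s(a)\}$ and $F_a=H_a\cap\operatorname{dom}f$. Since $f^*(q+\tau a)\le f^*(q)+\tau s(a)$ for $\tau\ge0$, we have

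$$Q+\mathbb R_+a=Q. \tag{2}$$

The elements of $F_a^\perp$ are constant on the domain of $f+\delta_{H_a}$. Therefore $(DF_{H_a})$ gives

$$Q+\mathbb Ra=\operatorname{dom}(f+\delta_{H_a})^*=Q+\mathbb Ra+F_a^\perp. \tag{3}$$

Fix $c$ and put $\Gamma=\mathbb R_+(Q-c)$. By (3), $f_c$ is bounded below on $H_a$ exactly when $c\in Q+\mathbb Ra$, and then $\Gamma(H_a,c)=\Gamma+\mathbb Ra$. Equality of these cones is an equivalence relation on such vectors $a$, definable uniformly in $c$. By Lemma 2.3(iv), it suffices to show that it has finitely many classes.

Suppose not. Lemma 2.3 gives a definable curve $a(t)$ of such vectors, on an open interval, for which the cones $\Gamma+\mathbb Ra(t)$ are pairwise distinct. After shrinking the interval, both $a$ and $s\circ a$ are of class $C^1$.

Fix $t$ and $x\in F_{a(t)}$. The function $\tau\mapsto s(a(\tau))-\langle a(\tau),x\rangle$ is nonnegative and vanishes at $t$, so

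$$\langle a'(t),x\rangle=(s\circ a)'(t).$$

The right-hand side does not depend on $x$. Hence

$$a'(t)\in F_{a(t)}^\perp. \tag{4}$$

From (3) and (4) we get $c\pm a'(t)\in Q+\mathbb Ra(t)$. By (2) and definable choice, there is a definable function $\tau_0$ such that

$$c\pm a'(t)+\tau a(t)\in Q\qquad\forall\tau\ge\tau_0(t).$$

On some subinterval, $\tau_0$ is bounded above by a constant $T>0$. There we have $Ta(t)\pm a'(t)\in\Gamma$, so $\Gamma+\mathbb Ra(t)$ is constant by Lemma 2.5. This is a contradiction. ■

For $f=\delta_C$ one has $\Gamma(H,0)=b(C\cap H)$, which gives the statement for sets.

**COROLLARY 3.2** *Let $C$ be definable and gap-free, or merely definable and such that $\delta_C$ satisfies $(DF_H)$ for all supporting hyperplanes $H$. Then the exposed faces of $C$ have finitely many barrier cones, hence finitely many recession cones.*

*Remark 1* When $C$ is a cone, each face is its own recession cone. Thus $C$ has finitely many exposed faces, in accordance with [12, 20]. For a general $C$ as in the corollary, there are finitely many directions such that every unbounded solution set of a linear objective over $C$ contains a half-line in one of them.

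The next statement is a partial converse of the theorems in [17, 21].

**COROLLARY 3.3** *Let $w:\mathbb R^n\to\mathbb R$ be convex and definable. Assume that every feasible problem*

$$\sup\{\langle c,x\rangle:w(x)\le\ell(x)\},$$

*with $c\in\mathbb R^n$ and $\ell$ affine, has zero Lagrange duality gap. Then the nonempty sets $\operatorname{argmin}(w-\langle a,\cdot\rangle)$, $a\in\mathbb R^n$, have finitely many barrier cones.*

*Proof* A supporting hyperplane $H$ of $\operatorname{epi}w$ is the graph of an affine minorant $\ell=\langle a,\cdot\rangle+\beta$ of $w$. The face $F$ that it exposes is the graph of $\ell$ over

$$Z=\{w\le\ell\}=\operatorname{argmin}(w-\langle a,\cdot\rangle).$$

Hence $b(F)=(b(Z)\times\{0\})+\mathbb R(a,-1)$, and $b(F)$ determines $b(Z)$.

For $c\in b(Z)$, the hypothesis provides $\lambda\ge0$ such that $\langle c,\cdot\rangle-\lambda(w-\ell)$ is bounded above. Thus $(c,0)+\lambda(a,-1)\in b(\operatorname{epi}w)$. This proves $(DF_H)$, and Corollary 3.2 applies. ■

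*Remark 2* For a faithfully convex $w$ these sets are translates of one subspace, and for a separable $w$ they are products of intervals. For the Euclidean norm in dimension at least two they include half-lines in all directions, which is the source of Duffin's duality gap.

To turn finiteness into a characterization, we attach a relaxation to each cone $\Gamma(M,c)$.

**LEMMA 3.4** *Assume $(LSC_M)$ and let $c\in\operatorname{dom}(f+\delta_M)^*$. Let $V$ be a subspace with $M^\perp\subseteq V\subseteq\operatorname{lin}\Gamma(M,c)$, and put $L=V^\perp$ and $g=(f^*+\delta_{c+V})^*$. Then $g$ is a proper convex lower semicontinuous minorant of $f$, the function $g_c$ is invariant under translations by $L$, and*

$$(g+\delta_M)^*=(f+\delta_M)^*+\delta_{c+V}. \tag{5}$$

*Moreover, $\inf_Mg_c=\inf_Mf_c$, and $\operatorname{argmin}_Mg_c$ is compact modulo $L$.*

*Proof* By $(DF_M)$, the set $c+V$ meets $\operatorname{dom}f^*$. Hence $g$ is proper, $g^*=f^*+\delta_{c+V}$ and $g\le f$. The invariance follows from

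$$g_c(x)=\sup_{u\in V}\{\langle u,x\rangle-f^*(c+u)\}.$$

As $M^\perp\subseteq V$, we have $g^*\square\sigma_M=(f^*\square\sigma_M)+\delta_{c+V}$. This function is lower semicontinuous by $(LSC_M)$, which proves (5). Evaluating (5) at $c$ gives the equality of the infima.

Since $V\subseteq\operatorname{lin}\Gamma(M,c)$, the function in (5) is finite on a neighbourhood of $c$ in $c+V$, and it is $+\infty$ outside $c+V$. Its subdifferential at $c$ is therefore compact modulo $L$. This subdifferential is $\operatorname{argmin}_Mg_c$. ■

The choice $V=\operatorname{lin}\Gamma(M,c)$ is always allowed, because $\operatorname{dom}(f+\delta_M)^*$ is invariant under translations by $M^\perp$.

**THEOREM 3.5** *Let $f$ be definable with facially exposed domain. Then $f$ is gap-free if and only if there is an integer $N$ such that every $c\in\mathbb R^n$ admits a list of at most $N$ pairs $(g,L)$ with the following properties.*

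(i) *In each pair, $g\le f$ is proper, convex and lower semicontinuous, $L$ is a subspace, and $g_c$ is invariant under translations by $L$.*

(ii) *Whenever $M\cap\operatorname{dom}f$ is a face of $\operatorname{dom}f$ and $\inf_Mf_c$ is finite, some pair in the list satisfies $\inf_Mg_c=\inf_Mf_c$, with $\operatorname{argmin}_Mg_c$ compact modulo $L$.*

*If $f$ is an indicator function, all the subspaces $L$ can be taken from one finite family independent of $c$.*

*Proof* "$\Rightarrow$" Every face is either $\operatorname{dom}f$ or its intersection with a supporting hyperplane. By Theorem 3.1, the number of subspaces $V=\operatorname{lin}\Gamma(M,c)$ arising in (ii) is bounded independently of $c$. Lemma 3.4 assigns to each of them a pair that depends only on $c$ and $V$. For $f=\delta_C$ we may instead use $V=\operatorname{lin}b(C\cap M)$, and these subspaces are finite in number by Corollary 3.2.

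"$\Leftarrow$" By weak duality we need only consider the case where $\alpha=v(P)$ is finite.

Suppose first that $M\cap\operatorname{dom}f$ is a face, and take $(g,L)$ from (ii). If there were a gap, Lemma 2.2(i) would give $\varepsilon>0$ and a sequence approaching $M$ with

$$g_c(x_k)\le f_c(x_k)\le\alpha-\varepsilon.$$

Lemma 2.4, applied to $E=\{g_c\le\alpha\}$, would then give a point of $M$ at which $g_c\le\alpha-\varepsilon$. This is impossible.

For a general $M$, take $x_0\in\operatorname{ri}(M\cap\operatorname{dom}f)$ and let $F$ be the face of $\operatorname{dom}f$ with $x_0\in\operatorname{ri}F$. Then $M\cap\operatorname{dom}f\subseteq F$. Put $M'=\operatorname{aff}(M\cup F)$; this is the joint supporting flat of [19].

We claim that $M'\cap\operatorname{dom}f=F$. Write a point of the left-hand side as $x=x_0+y+z$, with $y$ parallel to $M$ and $z$ parallel to $\operatorname{aff}F$. For small $\varepsilon>0$ we have $x_0-\varepsilon z\in F$, and

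$$\frac{\varepsilon x+(x_0-\varepsilon z)}{1+\varepsilon}=x_0+\frac{\varepsilon y}{1+\varepsilon}\in M\cap\operatorname{dom}f\subseteq F.$$

Since $F$ is a face, $x\in F$, as claimed.

Lemma 2.2(ii), applied to $f+\delta_{M'}$, now gives $u\in M^\perp$ with $\alpha=\langle u,x_0\rangle+\inf_{M'}f_{c+u}$. By the first case,

$$\alpha=\sup_{u'\in(M')^\perp}\{\langle u+u',x_0\rangle-f^*(c+u+u')\}.$$

As $(M')^\perp\subseteq M^\perp$, we conclude that $\alpha\le v(D)$. ■

For nice sets, neither objectives nor optimal values need to appear in the characterization. The last implication below uses facial reduction [4], with niceness playing the same role as in [14].

**THEOREM 3.6** *Let $C$ be nice and definable. The following statements are equivalent.*

(i) *$C$ is gap-free.*

(ii) *For every supporting hyperplane $H$ and every $x\in C\cap H$,*
$$N_{C\cap H}(x)=\bigcap_{\eta>0}\big(N^\eta_C(x)+H^\perp\big).$$

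(iii) *Every sequence in $C$ that approaches a supporting hyperplane $H$ also approaches $\operatorname{aff}(C\cap H)$.*

(iv) *There are finitely many subspaces $L_1,\dots,L_r$ such that, for each supporting hyperplane $H$, one of the sets $H\cap\operatorname{cl}(C+L_i)$ is compact modulo $L_i$ and contained in $\operatorname{aff}(C\cap H)$.*

*Proof* "(i)$\Rightarrow$(iv)" Let $F=C\cap H$, $V=\operatorname{lin}b(F)$ and $L=V^\perp$. By Corollary 3.2, only finitely many subspaces arise in this way. Apply Lemma 3.4 with $f=\delta_C$, $M=H$ and $c=0$. Then $g=\delta_{\operatorname{cl}(C+L)}$, and (5) becomes

$$H\cap\operatorname{cl}(C+L)=\operatorname{cl}(F+L).$$

By the same lemma this set is compact modulo $L$. Since $F^\perp\subseteq V$, the subspace $L$ is parallel to $\operatorname{aff}F$, so the set lies in $\operatorname{aff}F$.

"(iv)$\Rightarrow$(iii)" Apply Lemma 2.4 to $E=\operatorname{cl}(C+L_i)$.

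"(i)$\Rightarrow$(ii)" Take $\varepsilon=0$ in Lemma 2.1.

"(ii)$\Rightarrow$(iii)" Let $(x_k)\subseteq C$ approach $H$, and take $x\in C\cap H$ and $u\in(C\cap H)^\perp$. For each $\eta>0$ we have $u\in N_C^\eta(x)+H^\perp$, so $\limsup\langle u,x_k-x\rangle\le\eta$. The same holds for $-u$. Thus $\langle u,x_k-x\rangle\to0$ for all such $u$, which is (iii).

"(iii)$\Rightarrow$(i)" Let $M$ meet $C$, let $\beta=\sigma_{C\cap M}(c)$ be finite, and let $(x_k)\subseteq C$ approach $M$. Denote by $\mathcal P$ the convex cone of affine functions that are nonnegative on $C$, vanish on $C\cap M$, and tend to $0$ along $(x_k)$.

Choose $\ell_0\in\mathcal P$ for which the face $F=\{x\in C:\ell_0(x)=0\}$ has least dimension. The sequence approaches $\operatorname{aff}F$. This is trivial if $\ell_0=0$, and otherwise follows from (iii).

Suppose $M\cap\operatorname{ri}F=\emptyset$. Lemma 2.2(iii) gives an affine function $\ell$ that vanishes on $M$ and is positive on $\operatorname{ri}F$. By niceness, $\ell$ agrees on $\operatorname{aff}F$ with an affine function $\tilde\ell$ that is nonnegative on $C$. Both $\ell$ and $\tilde\ell-\ell$ tend to $0$ along $(x_k)$, so $\ell_0+\tilde\ell\in\mathcal P$. Its zero set in $C$ has smaller dimension than $F$, a contradiction.

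Hence $M$ meets $\operatorname{ri}F$. By Lemma 2.2(ii), there is an affine function $\ell$ vanishing on $M$ such that $\beta-\langle c,\cdot\rangle+\ell\ge0$ on $F$. By niceness, this function agrees on $\operatorname{aff}F$ with an affine function $p$ that is nonnegative on $C$. Therefore

$$\beta-\langle c,x_k\rangle-p(x_k)\to0,$$

so $\limsup\langle c,x_k\rangle\le\beta$. Lemma 2.2(i) completes the proof. ■

*Remark 3* Condition (iv) interpolates between compactness and polyhedrality. If $C$ has nonempty interior and compact proper faces, the single subspace $\{0\}$ suffices. If $C$ is a polyhedron, one can take the direction spaces of its faces.

The implication (ii)$\Rightarrow$(i) does not use definability. For nice sets, with the constraints ranging over all affine sets, it is a converse of [6, Theorem 4.2].

We now specialize to semidefinite programming. Let $S$ be an affine map from $\mathbb R^n$ to the symmetric $m\times m$ matrices, positive definite at some point, and put $C=\{x:S(x)\succeq0\}$. By Slater's condition, the affine functions that are nonnegative on $C$ are exactly

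$$\langle S(\cdot),Y\rangle+\rho,\qquad Y\succeq0,\ \rho\ge0. \tag{6}$$

Thus $C$ is gap-free precisely when every feasible semidefinite program obtained by adding linear equations to $S(x)\succeq0$ has zero duality gap.

We call $v\ne0$ a *kernel vector* if $S(x)v=0$ for some $x\in C$. The *compression* $S(x)|_U$ is the restriction of the quadratic form $S(x)$ to a subspace $U$.

**PROPOSITION 3.7** *For $S$ as above, $C$ is gap-free if and only if there are finitely many subspaces $U_1,\dots,U_r$ of $\mathbb R^m$ with the following property. Every kernel vector $v$ belongs to some $U_i$ such that, on the set*

$$Z=\{x:\ S(x)|_{U_i}\succeq0,\ v^TS(x)v=0\},$$

*the compression $S(x)|_{U_i}$ is bounded and $S(x)v=0$.*

*Proof* We first check that $C$ is nice. Let $F$ be a face, $\bar x\in\operatorname{ri}F$ and $W_0=\ker S(\bar x)$. Then $S(x)W_0=\{0\}$ on $\operatorname{aff}F$, so $F$ is defined within $\operatorname{aff}F$ by the strictly feasible inequality $S(x)|_{W_0^\perp}\succeq0$. Every affine function that is nonnegative on $F$ therefore has the form (6) on $\operatorname{aff}F$.

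Denote by $A$ the linear part of $S$.

"$\Rightarrow$" A kernel vector $v$ defines the supporting hyperplane $H=\{x:v^TS(x)v=0\}$. Take $F$, $V$ and $L$ as in the proof of (i)$\Rightarrow$(iv) above.

The set $\mathcal Y=\{Y\succeq0:A^*Y\in V\}$ is a face of the semidefinite cone. Indeed, let $Y_1,Y_2\succeq0$ with $Y_1+Y_2\in\mathcal Y$. Both vectors $-A^*Y_j$ lie in $b(F)$ and their sum lies in $V=\operatorname{lin}b(F)$, so each lies in $V$.

Thus $\mathcal Y$ consists of the semidefinite matrices with range in a subspace $U$ that depends only on $V$. Only finitely many such $U$ occur. We have $v\in U$ because $A^*(vv^T)\in H^\perp\subseteq V$, and $A(d)|_U=0$ for all $d\in L$. By (6) and separation,

$$\operatorname{cl}(C+L)=\{x:\langle S(x),Y\rangle\ge0\ \ \forall Y\in\mathcal Y\}=\{x:S(x)|_U\succeq0\}.$$

Hence $Z=H\cap\operatorname{cl}(C+L)$. This set is compact modulo $L$, so the compression is bounded on it. It also lies in $\operatorname{aff}F$, where $S(x)v=0$.

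"$\Leftarrow$" Let $v$ be a kernel vector and let $U_i$ and $Z$ be as in the statement. Then $Z$ is compact modulo $L=\{d:A(d)|_{U_i}=0\}$. Lemma 2.4, applied to $E=\{x:S(x)|_{U_i}\succeq0\}$, gives

$$(x_k)\subseteq C,\quad v^TS(x_k)v\to0\quad\Longrightarrow\quad S(x_k)v\to0. \tag{7}$$

We verify Theorem 3.6(iii). Let $(x_k)\subseteq C$ approach a supporting hyperplane $H$, put $F=C\cap H$, and define

$$W=\{v:\ S(x)v=0\ \ \forall x\in F,\ \ S(x_k)v\to0\}.$$

Suppose that $Y\succeq0$ and that $\langle S(\cdot),Y\rangle$ vanishes on $F$ and tends to $0$ along $(x_k)$. Writing $Y=\sum_j v_jv_j^T$ and using (7), we see that $\operatorname{range}Y\subseteq W$. By (6), this applies to a matrix $Y$ defining $H$. Consequently the affine set $M=\{x:S(x)W=\{0\}\}$ satisfies $C\cap M=F$, and $(x_k)$ approaches it.

Suppose that $S(x)|_{W^\perp}$ is not positive definite at any point of $M$. Since it is semidefinite on $F$, Lemma 2.2(iii) gives $Y\succeq0$, $Y\neq0$, with range in $W^\perp$ and $\langle S(\cdot),Y\rangle=0$ on $M$. By the preceding paragraph its range also lies in $W$, which is impossible. So $C$ contains a nonempty relatively open subset of $M$, and $M=\operatorname{aff}F$. ■

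*Remark 4* These conditions are not needed merely to exclude infeasible duals. If a set $C$ is not gap-free, there are $M$, $c$, $\varepsilon>0$ and $(x_k)\subseteq C$ approaching $M$ with $\langle c,x_k\rangle\ge\sigma_{C\cap M}(c)+\varepsilon$. Moving $x_k$ towards a point of $C\cap M$, we can arrange equality. Adding and dualizing the redundant constraint $\langle c,x\rangle\le\sigma_{C\cap M}(c)+\varepsilon$ then produces a pair of feasible problems with finite gap $\varepsilon$.

## 4. Other finiteness statements and counterexamples

The closedness type condition

$$(RC_M)\qquad \operatorname{epi}f^*+\operatorname{epi}\sigma_M\ \text{is closed}$$

is equivalent to stable strong duality. By [6, Theorem 4.3], it implies

$$\partial(f+\delta_M)(x)=\partial f(x)+M^\perp\qquad\forall x\in M\cap\operatorname{dom}f. \tag{8}$$

This formula forces a stronger kind of finiteness, with no restriction to exposed faces.

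**THEOREM 4.1** *Let $f$ be definable and satisfy (8) whenever $M$ is a point or a line. Then $\operatorname{dom}f$ has finitely many faces.*

*Proof* Taking $M=\{x\}$ shows that $\partial f(x)\ne\emptyset$ for all $x\in\operatorname{dom}f$. The smallest face containing $x$ is

$$F_x=\{y\in\operatorname{dom}f:\ x+\varepsilon(x-y)\in\operatorname{dom}f\ \text{for some }\varepsilon>0\},$$

and every face has this form. If there are infinitely many faces, Lemma 2.3 gives a definable curve $x(t)$ in $\operatorname{dom}f$ with pairwise distinct $F_{x(t)}$, such that $x$ and $f\circ x$ are of class $C^1$.

For $q\in\partial f(x(t))$, the function $\tau\mapsto f_q(x(\tau))$ is minimal at $t$. Hence $\langle q,x'(t)\rangle=(f\circ x)'(t)$, which is the one-dimensional case of the projection formula in [2].

Let $M=x(t)+\mathbb Rx'(t)$. By (8), the set $\partial(f+\delta_M)(x(t))$ is nonempty and all its elements take the same value on $x'(t)$. If $x'(t)\ne0$, it follows that $x(t)$ is not an endpoint of $M\cap\operatorname{dom}f$. In either case, $x(t)\pm\varepsilon(t)x'(t)\in\operatorname{dom}f$ for some definable $\varepsilon(t)>0$.

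On a subinterval we have $\varepsilon(t)\ge1/T$ for some $T>0$. Apply (1) to the curve $(x(t),1)$ and the cone $\mathbb R_+(\operatorname{dom}f\times\{1\})$. For $s\ne t$ and $\lambda=e^{T|t-s|}$, we obtain

$$\frac{\lambda x(t)-x(s)}{\lambda-1}\in\operatorname{dom}f.$$

Thus $x(s)\in F_{x(t)}$. By symmetry the two faces coincide, a contradiction. ■

This has a consequence for the sets with closed projections studied by Klee [9].

**COROLLARY 4.2** *If $C$ is definable and all its linear images are closed, then $b(C)$ has finitely many faces.*

*Proof* It suffices to verify $(RC_M)$ for $f=\sigma_C$. Let $x_0\in M$, let $\pi$ be the orthogonal projection onto $M-x_0$, and put

$$E=\{(\pi q,-\langle q,x_0\rangle):q\in C\},\qquad e=(0,1).$$

The set in $(RC_M)$ is the preimage of $E+\mathbb R_+e$ under $(p,r)\mapsto(\pi p,r-\langle p,x_0\rangle)$. Both $E$ and $E+\mathbb Re$ are closed by hypothesis. If $-e$ is a recession direction of $E$, then $E+\mathbb R_+e=E+\mathbb Re$. Otherwise $E+\mathbb R_+e$ is closed by [16, Corollary 9.1.2]. ■

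Definability served in Theorem 3.1 to provide a smooth curve and a uniform constant $T$. Symmetry can provide both as well.

**PROPOSITION 4.3** *Let $C$ be gap-free, not necessarily definable, and let $B$ be a linear map with $e^{tB}C=C$ for all $t\in\mathbb R$. Then $b(e^{tB}F)=b(F)$ for every exposed face $F$ and all $t$.*

*Proof* We may assume $F\ne C$. Let $a$ expose $F$. Then $a(t)=e^{-tB^*}a$ exposes $e^{tB}F$, and $\sigma_C(a(t))$ is constant. As in (2)–(4), there is $T>0$ with $Ta\pm a'(0)\in b(C)$.

Since $e^{-tB^*}$ preserves $b(C)$, we have $Ta(t)\pm a'(t)\in b(C)$ for all $t$. By Lemma 2.5, the cone $b(e^{tB}F)=b(C)+\mathbb Ra(t)$ is constant. ■

This determines how far the absence of gaps for separable constraints [21] extends to their matrix analogues.

**COROLLARY 4.4** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, and let $w(X)=\operatorname{tr}\varphi(X)$ on the symmetric $m\times m$ matrices, $m\ge2$. Then $\operatorname{epi}w$ is gap-free if and only if $\varphi$ is either affine or not affine on any half-line.*

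*Proof* If $\varphi$ is affine, $\operatorname{epi}w$ is a half-space. Assume that it is not. By [10], $w^*=\operatorname{tr}\varphi^*$, and $\partial w^*(Y)\ne\emptyset$ exactly when $\varphi^*$ is subdifferentiable at every eigenvalue of $Y$. The proper exposed faces of $\operatorname{epi}w$ are the graphs of $w$ over the nonempty sets $\partial w^*(Y)$.

If $\varphi$ is not affine on any half-line, then $\varphi^*$ is subdifferentiable only in the interior of its domain. All these faces are then compact. An affine set meeting $\operatorname{epi}w$ therefore either meets its interior or has compact intersection with it. Lemmas 2.2 and 2.4 exclude a gap in both cases.

Otherwise, after replacing $\varphi(t)$ by $\varphi(-t)$ if necessary, $\varphi$ has constant slope $\beta$ on a right half-line. Take $\alpha\in\operatorname{int}\operatorname{dom}\varphi^*$ and $Y=\operatorname{diag}(\beta,\alpha,\dots,\alpha)$. Near $Y$, the domain of $w^*$ is $\{Y':Y'\preceq\beta I\}$. The recession cone of the nonempty set $\partial w^*(Y)$ is the normal cone to this domain at $Y$, namely $\mathbb R_+e_1e_1^T$. Rotations in the first two coordinates preserve $w$ and move this ray, so $\operatorname{epi}w$ is not gap-free by Proposition 4.3. ■

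We finish by showing that the restrictions in the finiteness statements are needed.

*Example 4.5* Let

$$C=\{x\in\mathbb R^3:\ell_k(x)\ge0\ \ \forall k\in\mathbb Z\},\qquad \ell_k(x)=\frac{k^4-x_1-kx_2-k^2x_3}{1+k^4}.$$

As $|k|\to\infty$, the affine functions $\ell_k$ converge to the constant $1$.

Let $M$ be affine and $\bar x\in C\cap M$. In the space of affine functions on $M$, consider the convex cone generated by $1$ and the restrictions of the $\ell_k$. The generators vanishing at $\bar x$ are finite in number and generate a polyhedral cone. The others form a compact set on which evaluation at $\bar x$ is positive. They generate a closed cone in which the value at $\bar x$ controls the norm. The sum of the two cones is therefore closed.

By Farkas' lemma, every affine function on $M$ that is nonnegative on $C\cap M$ belongs to this sum. It thus extends to an affine function that is nonnegative on $C$. Hence $C$ is nice, and stable strong duality holds for every $M$ meeting $C$.

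The exposed face $C\cap\{\ell_k=0\}$ contains $(-3k^4,4k^3,0)$ and has the recession direction $(-k^2,2k,-1)$. For $j\ne k$, this is not a recession direction of $C\cap\{\ell_j=0\}$. So Corollary 3.2 and Theorem 4.1 fail without definability. If $k$ ranges over $\mathbb R$ instead, the set is semialgebraic, and the same faces show that it is not gap-free.

*Example 4.6* We construct a semialgebraic gap-free set in $\mathbb R^5$ whose non-exposed faces have infinitely many recession cones.

For $z=(z_0,\bar z)\in\mathbb R\times\mathbb R^2$ and $e$ on the unit circle, write $z(e)=z_0+\langle\bar z,e\rangle$. Let $\mathbb B$ be the closed unit disc, let $\psi(t)=t/(1+t)$, and define

$$C=\Big\{(u,z)\in\mathbb B\times\mathbb R^3:\ z_0\ge0,\ \ z(e)+\big((1-\langle u,e\rangle)\psi(z_0)\big)^{1/4}\ge0\ \ \forall\,\|e\|=1\Big\}.$$

This set is closed and semialgebraic. It is convex because $(p,q)\mapsto(pq)^{1/4}$ is concave and nondecreasing on $\mathbb R_+^2$. With $\Lambda=\{z:z_0\ge\|\bar z\|\}$, we have

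$$\mathbb B\times\Lambda\subseteq C\subseteq\mathbb B\times(\Lambda-(2,0)), \tag{9}$$

so the recession cone of $C$ is $\{0\}\times\Lambda$. Moreover, for $u\in\mathbb B$ and $\|e\|=1$,

$$\sup\{-z(e):(u,z)\in C\}=(1-\langle u,e\rangle)^{1/4}. \tag{10}$$

The inequality "$\le$" is immediate. For the reverse one, take $\beta$ below the right-hand side. Then $(u,(t-\beta,-te))\in C$ for large $t$, as one sees by treating separately the unit vectors near $e$ and the remaining ones.

*The faces.* For $\|u\|=1$, consider the faces

$$F_u=C\cap(\{u\}\times\mathbb R^3),\qquad G_u=\{(u,z)\in F_u:z(u)=0\}.$$

If $\theta$ is the angle from $u$ to $e$, we can use coordinates $(\rho,s,t)$ for $z$ defined by

$$z(e)=\rho+s\sin\theta+t(1-\cos\theta).$$

Then $\rho=z(u)$ and $z_0=\rho+t$. For $\rho=0$, fixed $s$ and large $t$, all the constraints hold. Indeed, the fourth root dominates $s\sin\theta$ near $\theta=0$, and $t(1-\cos\theta)$ dominates it elsewhere. Thus $G_u$ is the epigraph of a finite convex function of $s$. Its recession cone is $\{0\}\times\mathbb R_+(1,-u)$, and these cones are pairwise distinct.

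The only unbounded faces are $C$, the $F_u$ and the $G_u$. To see this, take a relative interior point of an unbounded face and add a nonzero recession direction of that face. The resulting point $(u,z)$ is still in its relative interior. Since $\psi$ is strictly increasing, $z_0>0$ and every constraint with $\langle u,e\rangle<1$ is strict. There are three cases.

- If $\|u\|<1$, the point lies in $\operatorname{int}C$.
- If $\|u\|=1$ and $z(u)>0$, it lies in $\operatorname{ri}F_u$.
- If $\|u\|=1$ and $z(u)=0$, it arose from a point of $G_u$ by increasing $t$, so it lies in $\operatorname{ri}G_u$.

The face $G_u$ is not exposed in $C$. A nonnegative affine function exposing it would have the form $(u',z)\mapsto\langle p,u'-u\rangle+\lambda z(u)$ with $\lambda>0$. By (10), it takes negative values on $C$ when $u'=(1-\varepsilon)u$ and $\varepsilon>0$ is small.

*The absence of gaps.* It suffices to prove

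$$\sigma_F\square\sigma_H=\sigma_{F\cap H} \tag{11}$$

for each face $F$ and each supporting hyperplane $H$ of $F$ that does not contain $F$. Indeed, suppose that $M$ meets $F$. If it meets $\operatorname{ri}F$, Lemma 2.2(ii) applies. Otherwise $M$ lies in such an $H$, and

$$\sigma_F\square\sigma_M=\sigma_F\square\sigma_H\square\sigma_M=\sigma_{F\cap H}\square\sigma_M,$$

so induction on $\dim F$ applies.

We check (11) using Lemma 2.2(i). If $F\cap H$ is compact, it follows from Lemma 2.4. Two cases remain.

First let $F=C$ and $F\cap H=F_u$. A sequence $(u_k,z_k)$ in $C$ approaching $H$ satisfies $u_k\to u$. If $\langle p,u'\rangle+\langle q,z\rangle$ is bounded above on $F_u$, then $q\in-\Lambda$. The case $q=0$ is trivial, and a nonzero $q$ on the boundary of $-\Lambda$ is covered by (10). For $q$ in the interior, (9) shows that any subsequence on which the objective is bounded below is bounded. Its cluster points lie in $F_u$, as required.

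Next let $F=F_u$ and $F\cap H=G_u$, so that $\rho_k\to0$. Up to a constant and a multiple of $\rho$, the objective is $\alpha s+\beta t$. If it is bounded above on $G_u$, then $\alpha=\beta=0$ or $\beta<0$. The first case is trivial. In the second, we have $t\ge-\rho$ and, by (9),

$$s^2\le(\rho+2)^2+2t(\rho+2).$$

Again any subsequence on which the objective is bounded below is bounded, with cluster points in $G_u$. This proves (11), so $C$ is gap-free.

*Remark 5* The dimension in Example 4.6 is the smallest possible. Let $C$ be definable and gap-free with $\dim C\le4$. Its faces are gap-free, since $F=C\cap\operatorname{aff}F$ and $\sigma_{\operatorname{aff}F}\square\sigma_M=\sigma_{M\cap\operatorname{aff}F}$ whenever $M$ meets $F$.

There are countably many faces of dimension at least three, hence finitely many by definability. By Corollary 3.2, the exposed faces of these faces and of $C$ have finitely many barrier cones. Every remaining face has dimension at most one and lies in one of these exposed faces of dimension at most two. Its recession cone is therefore a face of one of finitely many cones of dimension at most two, and it determines the barrier cone. Thus all the faces of $C$ together have finitely many barrier cones.
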